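\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{model}{Model}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{No one left behind dynamics:\\ a short proof of a corrected consensus theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

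\begin{abstract}
The \emph{no one left behind} dynamics of Li, Motsch and Weber add a local control to a bounded confidence model. Their main theorem states that a connected initial configuration converges to a consensus if the critical region has width $r_*<1$. We give a short proof that, for $r_*<1$, every solution which stays connected converges to a consensus. The proof rests on one inequality for the distance from an agent to a fixed point, and it gives an explicit exponential rate in every dimension. The other ingredient of the theorem, that the control keeps the configuration connected, is false in dimension two and higher: five agents give a counterexample to the theorem as stated. We correct the control by deleting one condition from its definition, which changes nothing in dimension one, and prove the theorem for the corrected dynamics in every dimension. If $r_*=0$, or if the initial connectivity relies on links of length exactly $1$, this last result assumes a rule for selecting among the solutions of the discontinuous equation.
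\end{abstract}

\tableofcontents

\section{Introduction}

In many models of opinion formation, agents move toward an average of the opinions they hear, and they hear only opinions close to their own. These \emph{bounded confidence} models have been studied extensively since the work of Hegselmann and Krause \cite{HK,survey}. Although all interactions are attractive, the interaction network tends to break apart, and the population settles into separate clusters. Whether a \emph{consensus} forms depends on how much connectivity survives \cite{MT}.

Li, Motsch and Weber \cite{LMW} proposed a local control designed to prevent this breakup. In their \emph{no one left behind} (NOLB) dynamics, an agent may not move away from a neighbor who is behind it and within $r_*$ of the limit of its interaction range. Their main result \cite[Theorem 1]{LMW} states that, for $r_*<1$, connected initial configurations converge to a consensus in any dimension. The argument has two parts. The first is that links are never lost. The second, which is much longer, extracts a limit configuration, places a supporting hyperplane at an extreme point, and seeks a contradiction in three cases according to the lengths of the limiting links. It gives no rate, and a rate is obtained separately in dimension one. We know of no other proof. The standard consensus theorems for switching systems \cite{LFM} and for bounded or balanced weights \cite{Moreau,HT} do not apply directly, because the control is discontinuous and adds one-sided weights with no a priori bound.

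We replace the second part by a direct estimate. Suppose that a ball contains all the agents. An agent near its boundary is always allowed to move toward the center, so the control can only increase its inward speed. Near the boundary we may therefore ignore the control, and connectivity does the rest. This shows that, for $r_*<1$, every NOLB solution which stays connected reaches a consensus, with an explicit rate in every dimension (Theorem~\ref{thm:main}). The proof consists of Lemma~\ref{lem:key}, Corollary~\ref{cor:ball} and the three steps that follow the statement of the theorem. It uses no compactness argument, no limit configuration and no continuity of the interaction function.

The first part cannot be proved, because it is false for $d\ge2$. Example~\ref{ex:counter} gives a connected configuration of five agents whose unique NOLB evolution ends in two clusters. We therefore do not prove \cite[Theorem 1]{LMW} verbatim in these dimensions. We prove it after deleting the word ``behind'' from the rule above (Theorem~\ref{thm:consensus}). This changes a velocity only where the inequality asserted in \cite{LMW} fails, and never in dimension one. The result covers every solution if $0<r_*<1$ and the initial configuration is connected by links shorter than $1$. In the borderline cases, $r_*=0$ or links of length exactly $1$, it covers the solutions that lose a link only when the prescribed velocities pull it apart.

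Several ingredients come from earlier work. The largest squared distance to an arbitrary point is used as a Lyapunov function by Lin, Francis and Maggiore \cite{LFM}. Enclosing balls, and the fact that a thin cap contains no long segment, are familiar tools in robot gathering \cite{Ando,Castenow}, as is protecting links by constraining an agent with respect to all of its neighbors \cite{Ando}. Passing a gain along the links of a network is standard for linear consensus systems \cite{Moreau,HT}. The inequality for projections onto a cone that we need is \cite[Lemma 1]{LMW}, and we reprove it in one line. What we add is the observation that, with a ball in place of a hyperplane, this inequality applies throughout a layer of definite thickness.

\section{Bounded confidence dynamics and their solutions}

Consider $N$ agents with opinions $\bx_1,\dots,\bx_N\in\R^d$. The interaction function $\Phi$ satisfies $0<m\le\Phi\le M$ on $[0,1]$ and vanishes on $(1,\infty)$. Without control, agent $i$ moves with its \emph{desired velocity}
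\begin{equation}\label{eq:desired}
  \bw_i=\sum_{j=1}^N a_{ij}(\bx_j-\bx_i),\qquad
  a_{ij}=\frac{\Phi(|\bx_j-\bx_i|)}{\sum_{k=1}^N\Phi(|\bx_k-\bx_i|)}.
\end{equation}
Agents $i$ and $j$ are \emph{neighbors}, or are joined by a \emph{link}, if $|\bx_i-\bx_j|\le1$. Each agent is its own neighbor. The weights are nonnegative and satisfy
\begin{equation}\label{eq:eta}
  \sum_{j=1}^N a_{ij}=1,\qquad
  a_{ij}\ge\eta:=\frac{m}{NM}\quad\text{if $i$ and $j$ are neighbors}.
\end{equation}
We write $D(t)=\max_{i,j}|\bx_i(t)-\bx_j(t)|$ for the diameter.

\begin{defn}
A configuration is \textbf{connected} if any two agents are joined by a path of links, and \textbf{strictly connected} if links of length less than $1$ suffice. The agents converge to a \textbf{consensus} if all the $\bx_i(t)$ tend to one point $\bx_*$ as $t\to\infty$.
\end{defn}

The models below have the form $\dot\bx_i=\bv_i$, where $\bv_i$ is a function of the configuration and $|\bv_i|\le1$. This function may jump when a link appears, so we cannot ask for differentiability at all times.

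\begin{defn}
A \textbf{solution} is a Lipschitz curve $\bX=(\bx_1,\dots,\bx_N)$, defined on $[0,\infty)$, such that $\dot\bx_i=\bv_i$ for all $i$ and almost every $t$.
\end{defn}

These are the Carath\'eodory solutions; see \cite{PR} for a comparison of the available notions. Appendix~\ref{app} treats the larger class of Krasovskii solutions, which exist for all initial data.

\section{No one left behind -- correcting the control}

\subsection{Critical neighbors}

Throughout the paper we fix $0\le r_*<1$ and put $\rho=1-r_*>0$.

\begin{defn}
The \textbf{critical neighbors} of agent $i$, and those among them that are \textbf{behind} it, form the sets
\[
  \cA_i=\{j:\ \rho\le|\bx_j-\bx_i|\le1\},\qquad
  \cB_i=\{j\in\cA_i:\ \inner{\bw_i}{\bx_j-\bx_i}\le0\}.
\]
For $S\subseteq\cA_i$, the corresponding \textbf{cone of admissible velocities} is
\[
  \cC_i(S)=\{\bq\in\R^d:\ \inner{\bq}{\bx_j-\bx_i}\ge0\ \text{ for all } j\in S\}.
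\]
\end{defn}

We write $P_{\cC}$ for the projection onto a closed convex cone $\cC$. The following is Model 2 of \cite{LMW}.

\begin{model}[NOLB]\label{mod:nolb}
Each agent moves with velocity $\bv_i=P_{\cC_i(\cB_i)}(\bw_i)$.
\end{model}

To show that links are preserved, the proof of \cite[Proposition 2]{LMW} relies on the inequality
\begin{equation}\label{eq:care}
  \inner{\bv_i}{\bx_j-\bx_i}\ge0\qquad\text{for all } j\in\cA_i.
\end{equation}
The model guarantees this only for $j\in\cB_i$. For the other critical neighbors it holds with $\bw_i$ in place of $\bv_i$, but the projection may turn the velocity away from them.

\subsection{Loss of connectivity in $\R^2$}

This effect is enough to prevent a consensus.

\begin{example}\label{ex:counter}
Let $\Phi=\mathbf 1_{[0,1]}$ and $r_*=\frac12$, and let $\bX^*$ be the configuration
\begin{gather*}
  \bx_1^*=(0,0),\qquad \bx_2^*=(0.6,-0.2),\qquad \bx_3^*=(0.3,0.6),\\
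  \bx_4^*=(-1,0),\qquad \bx_5^*=(-1.7,0).
\end{gather*}
Agents $1,2,3$ form an acute triangle with squared sides $0.40$, $0.45$ and $0.73$. The only other links are $\{4,5\}$, of length $0.7$, and $\{1,4\}$, of length $1$. If a vertex $i$ of an acute triangle $ijk$ has exactly the three vertices as neighbors, then
\begin{equation}\label{eq:acute}
  3\inner{\bw_i}{\bx_j-\bx_i}=|\bx_j-\bx_i|^2+\inner{\bx_k-\bx_i}{\bx_j-\bx_i}>0.
\end{equation}
Hence $\cB_2=\cB_3=\emptyset$. Also $\cB_5=\emptyset$, since $\bw_5$ points toward agent $4$.

\emph{The link $\{1,4\}$ is pulled apart.} We have $4\bw_1=(-0.1,0.4)$. The scalar products of this vector with $\bx_2^*,\bx_3^*,\bx_4^*$ are $-0.14$, $0.21$, $0.1$. Thus $\cB_1=\{2\}$ and
\[
  4\bv_1=(-0.1,0.4)+\tfrac{0.14}{0.40}\,(0.6,-0.2)=(0.11,0.33).
\]
Next, $\bw_4=(0.1,0)$, so $\cB_4=\{5\}$ and $\bv_4=0$. These velocities increase $|\bx_1-\bx_4|$ at rate $0.11/4$, in violation of \eqref{eq:care}.

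\emph{The link never returns.} Let $\bg_1=\bg_2=\bg_3=(\frac3{10},\frac2{15})$ be the barycenter of the triangle, let $\bg_4=\bg_5=(-1.35,0)$ be that of the pair, and set
\begin{equation}\label{eq:split}
  \bx_i(t)=\bg_i+e^{-t}(\bx_i^*-\bg_i),\qquad t\ge0.
\end{equation}
For $t>0$, agents $1,2,3$ have first coordinate greater than $0$ and agents $4,5$ have first coordinate less than $-1$, so the two groups do not interact. The triangle keeps its shape, so by \eqref{eq:acute} no agent has a neighbor behind it. Therefore $\bv_i=\bw_i=\bg_i-\bx_i$, and \eqref{eq:split} is a solution of Model~\ref{mod:nolb} that ends in two clusters.

\emph{The example does not depend on starting at distance exactly $1$.} Apart from $|\bx_1-\bx_4|\le1$, the inequalities that determine the links and the sets $\cB_i$ are strict at $\bX^*$, whether or not the link $\{1,4\}$ is counted. Near $\bX^*$, the velocity field thus agrees with a smooth field $F^-$ where $|\bx_1-\bx_4|\le1$, and with a smooth field $F^+$ elsewhere. Both fields increase $|\bx_1-\bx_4|$, their rates at $\bX^*$ being $0.0275$ and $0.65$. Following $F^-$ backward from $\bX^*$ for a short time gives a strictly connected configuration $\bX^0$. Any solution starting at $\bX^0$ follows $F^-$ to $\bX^*$, enters the region $|\bx_1-\bx_4|>1$ at once, and then follows $F^+$. From there on it is a time shift of \eqref{eq:split}, because the field is smooth near each later point of that curve. So $\bX^0$ has exactly one solution, and this solution does not converge to a consensus.
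\end{example}

Placing the five agents in a plane of $\R^d$ shows that \cite[Theorem 1]{LMW} fails as stated for every $d\ge2$.

\subsection{Corrected dynamics in $\R^d$}

The remedy is to impose \eqref{eq:care} directly.

\begin{model}[Corrected NOLB]\label{mod:corrected}
Each agent moves with velocity $\bv_i=P_{\cC_i(\cA_i)}(\bw_i)$.
\end{model}

\begin{prop}\label{prop:same}
Models~\ref{mod:nolb} and~\ref{mod:corrected} assign the same velocity to agent $i$ if and only if its velocity in Model~\ref{mod:nolb} satisfies \eqref{eq:care}. In dimension one the two models coincide.
\end{prop}
\begin{proof}
We have $\cC_i(\cA_i)\subseteq\cC_i(\cB_i)$. The two projections agree exactly when the projection onto the larger cone lies in the smaller one, and this is \eqref{eq:care}. If $d=1$, a cone is $\{0\}$, a half-line or $\R$, so $\bv_i\in\{0,\bw_i\}$. Then \eqref{eq:care} holds for $j\in\cB_i$ by construction, and for $j\in\cA_i\setminus\cB_i$ because $\inner{\bw_i}{\bx_j-\bx_i}>0$.
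\end{proof}

\section{Reaching a consensus}

\subsection{Preservation of links}

Links of length exactly $1$ need a convention, even on the line. Take $\Phi=\mathbf 1_{[0,1]}$, start from the connected configuration $(0,\frac12,\frac32,2)$, and let the left pair and the right pair contract as if each were alone. This curve satisfies both models for all $t>0$, so it is a solution. Yet it drops the middle link, which the velocities prescribed at $t=0$ do not stretch. We give this behavior a name.

\begin{defn}
A solution has a \textbf{spurious break} at time $s$ if some distance $|\bx_i-\bx_j|$ equals $1$ at time $s$ and exceeds $1$ on an interval $(s,s+\varepsilon)$, although $\inner{\bv_i-\bv_j}{\bx_i-\bx_j}\le0$ at time $s$.
\end{defn}

\begin{prop}\label{prop:links}
Consider a solution of Model~\ref{mod:corrected}, and let $\ell=|\bx_i-\bx_j|$.
\begin{enumerate}
\item[(a)] If $r_*>0$ and $\ell(0)<1$, then $\ell(t)<1$ for all $t\ge0$.
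\item[(b)] If there is no spurious break and $\ell(0)\le1$, then $\ell(t)\le1$ for all $t\ge0$.
\end{enumerate}
\end{prop}
\begin{proof}
Adding the inequalities \eqref{eq:care} for $i$ and for $j$ gives
\begin{equation}\label{eq:link}
  \inner{\bv_i-\bv_j}{\bx_i-\bx_j}\le0\qquad\text{whenever }\rho\le\ell\le1.
\end{equation}
For (a), let $L=\max(\ell(0),\rho)<1$. If $\ell$ ever exceeded $L$, there would be times $s<s'$ with $\ell(s)=L$ and $L<\ell<1$ on $(s,s']$. This is impossible, since $\frac{d}{dt}\ell^2\le0$ almost everywhere on that interval by \eqref{eq:link}. For (b), if $\ell(t)>1$, then \eqref{eq:link} shows that there is a spurious break at the last time $s<t$ with $\ell(s)=1$.
\end{proof}

\subsection{Enclosing balls}

We now return to both models. The next lemma says that an agent near the boundary of an enclosing ball is drawn inward by its deeper neighbors, whatever the control does.

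\begin{lem}\label{lem:key}
Let $\bc\in\R^d$, $y_k=|\bx_k-\bc|^2$ and $Y=\max_k y_k$. In either model, if $y_i>Y-\rho^2$ and $j$ is a neighbor of $i$, then
\begin{equation}\label{eq:key}
  2\inner{\bv_i}{\bx_i-\bc}\le (Y-y_i)-\eta\,(Y-y_j).
\end{equation}
\end{lem}
\begin{proof}
For every $k$,
\begin{equation}\label{eq:cos}
  2\inner{\bx_k-\bx_i}{\bx_i-\bc}=y_k-y_i-|\bx_k-\bx_i|^2.
\end{equation}
If $k\in\cA_i$, the right side is at most $Y-y_i-\rho^2<0$. Hence $\bc-\bx_i$ lies in the cone of agent $i$, and so does $\bq=\bv_i+(\bc-\bx_i)$. The variational inequality for the projection, $\inner{\bw_i-\bv_i}{\bq-\bv_i}\le0$, now reads $\inner{\bv_i}{\bx_i-\bc}\le\inner{\bw_i}{\bx_i-\bc}$. By \eqref{eq:desired} and \eqref{eq:cos},
\[
  2\inner{\bv_i}{\bx_i-\bc}\le\sum_k a_{ik}(y_k-y_i)=(Y-y_i)-\sum_k a_{ik}(Y-y_k).
\]
All terms of the last sum are nonnegative, and $a_{ij}\ge\eta$.
\end{proof}

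\begin{cor}\label{cor:ball}
Along a solution of either model, a closed ball that contains all the agents at some time contains them at all later times.
\end{cor}
\begin{proof}
Let $\bc$ be the center. The function $Y$ is locally Lipschitz. For almost every $t$, it is differentiable at $t$ and the equation holds there. Choose $i$ with $y_i(t)=Y(t)$. Then $Y-y_i$ has a minimum at $t$, so $\dot Y(t)=\dot y_i(t)\le0$ by \eqref{eq:key} with $j=i$.
\end{proof}

\subsection{Decay of the diameter}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $0\le r_*<1$ and $T=N/\eta$. Consider a solution of Model~\ref{mod:nolb} or Model~\ref{mod:corrected} that is connected at all times. Then
\begin{equation}\label{eq:decay}
  D(t+T)^2\le D(t)^2-e^{-T}\min\big(D(t)^2,\rho^2\big)\qquad\text{for all }t\ge0.
\end{equation}
The agents converge to a consensus $\bx_*$, and with $\kappa=e^{-T}\rho^2/N^2$,
\begin{equation}\label{eq:rate}
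  |\bx_i(t)-\bx_*|\le 2D(0)\,(1-\kappa)^{\lfloor t/T\rfloor/2}.
\end{equation}
\end{theorem}
\begin{proof}
By a time shift, it suffices to prove \eqref{eq:decay} for $t=0$. Put $R=D(0)$ and $\theta=\min(R^2,\rho^2)$. If $R=0$, nothing moves by Corollary~\ref{cor:ball}, so assume $R>0$.

\smallskip
\noindent$\bullet$ \textbf{Step 1: every agent moves a definite distance inside the ball.}
Fix an agent $k$ and take $\bc=\bx_k(0)$. By Corollary~\ref{cor:ball}, $Y\le R^2$ at all times. Define the locally Lipschitz functions
\[
  z_i=R^2-y_i\ge0,\qquad u_i=\min(e^tz_i,\theta)\in[0,\theta].
\]
The following statements about derivatives hold for almost every $t$. If $u_i(t)=\theta$, then $u_i$ is at its maximum and $\dot u_i(t)=0$. If $u_i(t)<\theta$, then $Y-y_i\le z_i<\rho^2$ and Lemma~\ref{lem:key} applies. Since $\eta\le1$, we may replace $Y$ by $R^2$ in \eqref{eq:key}, which gives $\dot z_i\ge-z_i+\eta z_j$. Hence
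\begin{equation}\label{eq:spread}
  \dot u_i\ge\eta\,u_j\ge0\qquad\text{if $u_i<\theta$ and $j$ is a neighbor of $i$}.
\end{equation}
In particular, every $u_i$ is nondecreasing. As $z_k(0)=R^2$, we have $u_k\equiv\theta$.

Suppose that some $u_l(T)<\theta$. Then $u_l<\theta=u_k$ throughout $[0,T]$. At each of these times, a path from $l$ to $k$ contains a link $\{i,j\}$ with $u_i<\theta=u_j$. By \eqref{eq:spread}, the sum $u_1+\dots+u_N$ grows at rate at least $\eta\theta$, so it is at least $\eta\theta T=N\theta$ at time $T$. This contradicts $u_l(T)<\theta$. Thus $u_i(T)=\theta$ for all $i$. Since $k$ was arbitrary,
\begin{equation}\label{eq:mixed}
  |\bx_i(T)-\bx_k(0)|^2\le R^2-e^{-T}\theta\qquad\text{for all }i,k.
\end{equation}

\smallskip
\noindent$\bullet$ \textbf{Step 2: change of center.}
By \eqref{eq:mixed}, the ball with center $\bx_i(T)$ and squared radius $R^2-e^{-T}\theta$ contains all the agents at time $0$. By Corollary~\ref{cor:ball}, it contains them at time $T$. This holds for every $i$, which proves \eqref{eq:decay}.

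\smallskip
\noindent$\bullet$ \textbf{Step 3: iteration.}
A connected configuration has $D\le N$, so \eqref{eq:decay} gives $D(nT)^2\le(1-\kappa)^nD(0)^2$. From time $nT$ on, all the agents stay in the ball with center $\bx_1(nT)$ and radius $D(nT)$. They therefore have a common limit, which lies in each of these balls, and \eqref{eq:rate} follows.
\end{proof}

Combining this with the preservation of links gives the corrected form of \cite[Theorem 1]{LMW}.

\begin{theorem}\label{thm:consensus}
Let $0\le r_*<1$. Consider Model~\ref{mod:corrected} in any dimension, or Model~\ref{mod:nolb} in dimension one, with a connected initial configuration. Every solution without spurious breaks converges to a consensus and satisfies \eqref{eq:decay} and \eqref{eq:rate}. If $r_*>0$ and the initial configuration is strictly connected, the same holds for every solution.
\end{theorem}
\begin{proof}
The solution stays connected by Propositions~\ref{prop:same} and~\ref{prop:links}, so Theorem~\ref{thm:main} applies.
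\end{proof}

For the original dynamics in higher dimension, loss of connectivity is the only obstruction.

\begin{cor}
Let $d\ge1$ and $0\le r_*<1$. A solution of Model~\ref{mod:nolb} converges to a consensus if and only if it is connected at all sufficiently large times.
\end{cor}
\begin{proof}
If it converges to a consensus, then eventually $D\le1$. The converse is Theorem~\ref{thm:main} after a time shift.
\end{proof}

\begin{remark}
By \eqref{eq:decay}, in each period of length $T$ the quantity $D^2$ loses at least a fixed amount while $D\ge\rho$, and at least a fixed fraction afterwards. A similar two-stage decay was obtained for $d=1$ in \cite[Theorem 2]{LMW}. The estimate degenerates as $r_*\to1$, in agreement with \cite[Example 2]{LMW}, where $r_*=1$ and the agents stay connected without reaching a consensus.
\end{remark}

\begin{remark}
Lemma~\ref{lem:key} uses only that $\bv_i=P_{\cC_i(S)}(\bw_i)$ for some $S\subseteq\cA_i$. Theorem~\ref{thm:main} therefore holds for any time-dependent choice of these sets. In particular, for $r_*<1$ it applies to every solution of the relaxed dynamics of \cite[Section 5]{LMW} that stays connected.
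\end{remark}

\section{Conclusion and open questions}

For $r_*<1$, the NOLB control cannot slow the inward motion of an agent near the boundary of an enclosing ball. This one fact turns lasting connectivity into exponential convergence to a consensus in every dimension. The original control does not provide lasting connectivity for $d\ge2$. The corrected control, which takes all critical neighbors into account, provides it under the hypotheses of Theorem~\ref{thm:consensus}.

We have not tried to optimize the constant $e^{-T}=e^{-N^2M/m}$. It would be interesting to know whether the corrected dynamics reach diameter $1$ in a time polynomial in $N$. One could also ask how often the original dynamics lose connectivity from random initial data, since the planar simulation shown in \cite{LMW} does reach a consensus.

\appendix
\section{Appendix: Krasovskii solutions}\label{app}

A trajectory of a discontinuous field may have to slide along a surface of discontinuity, and we do not claim that Carath\'eodory solutions always exist. Let $F=(\bv_1,\dots,\bv_N)$ be the field of either model. A \emph{Krasovskii solution} is a Lipschitz curve such that, for almost every $t$,
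\[
  \dot\bX\in K(\bX):=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,\{F(\bZ):\ |\bZ-\bX|<\delta\}.
\]
Since $F$ is bounded, $K$ is bounded and upper semicontinuous, with nonempty compact convex values. Such an inclusion has a solution on $[0,\infty)$ for every initial condition; see \cite{AC} or \cite[Proposition 2.3 and Section 2.1]{PR}. All Carath\'eodory and Filippov solutions are Krasovskii solutions.

\begin{prop}
The conclusions of Theorem~\ref{thm:main} hold for every Krasovskii solution of either model that is strictly connected at all times. If $0<r_*<1$, they hold for every Krasovskii solution of Model~\ref{mod:corrected} whose initial configuration is strictly connected.
\end{prop}
\begin{proof}
Suppose that $\inner{F(\bZ)}{p(\bZ)}\le h(\bZ)$ on an open set $U$, where $p$ and $h$ are continuous. Let $\bX\in U$ and $\varepsilon>0$. As $F$ is bounded, $\inner{F(\bZ)}{p(\bX)}\le h(\bX)+\varepsilon$ for all $\bZ$ near $\bX$. This inequality passes to the closed convex hull. Hence $\inner{V}{p(\bX)}\le h(\bX)$ for all $V\in K(\bX)$.

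Apply this to \eqref{eq:key} on the open set $\{y_i>Y-\rho^2,\ |\bx_i-\bx_j|<1\}$ and, for Model~\ref{mod:corrected}, to \eqref{eq:link} on the open set $\{\rho<|\bx_i-\bx_j|<1\}$. On these sets the two inequalities hold for almost every $t$ with $\dot\bx_i,\dot\bx_j$ in place of $\bv_i,\bv_j$. The proofs of Proposition~\ref{prop:links}(a), Corollary~\ref{cor:ball} and Theorem~\ref{thm:main} use the equation in no other way, provided that the path in Step 1 is chosen with links shorter than $1$.
\end{proof}

The wider notion of solution does not affect Example~\ref{ex:counter}. Near $\bX^*$, every convex combination of $F^-$ and $F^+$ increases $|\bx_1-\bx_4|$ at a rate bounded away from zero, so the solution from $\bX^0$ is also unique among Krasovskii solutions.

\end{document}
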